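# SOBOLEV THRESHOLDS FOR INTEGRAL CURVE ESTIMATION IN HIGH ORDER TENSOR MODELS

Claude

*Autonomous unpublished manuscript*

Motivated by fiber tracing in diffusion MRI, Banerjee, Sakhanenko and Zhu obtained the minimax rate $n^{-1/3}$ for integral curves of a twice differentiable tensor field in $\mathbf R^3$. We determine how far this rate extends when the second derivatives are bounded only in $\mathcal L_q$, for nondegenerate fields whose traced fibers advance along a fixed axis. For the risk averaged over a disc of initial points, the rate survives exactly when $q\ge2$. For $1\le q<2$ no estimator is uniformly consistent, and under conservation of fibers the minimax risk has exact order $(\ln n)^{-2q/(2-q)}$. For a single initial point the rate is lost for every finite $q$. At $q=2$ it becomes $n^{-1/4}\exp(\Theta(\sqrt{\ln n}))$, and we find the constant in the exponent in the limit of nearly constant fields.

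*Key words and phrases:* minimax lower bound, integral curve, Sobolev class, DiPerna–Lions flow, high angular resolution diffusion imaging.

## 1. Introduction

**1.1. Formulation of the problem and results.** At random locations $X_1,\dots,X_n$ in a domain $G\subset\mathbf R^3$, the data are

$$Y_i=B\underline D(X_i)+\Sigma^{1/2}(X_i)\xi_i. \tag{1}$$

The matrix $B$ is known, and $\underline D$ lists the distinct entries of an unknown supersymmetric tensor field $D$ of even order $M\ge4$. A fiber solves

$$\frac{dx(t,y)}{dt}=V\big(D(x(t,y))\big),\quad t\in[0,T],\qquad x(0,y)=(0,y), \tag{2}$$

where $V(D)$ is a unit pseudo-eigenvector of $D$ and the *seed* $y$ lies in a disc $A\subset\mathbf R^2$. Errors are measured in the norm $\|\cdot\|_{p,T}$ of $\mathcal L_p([0,T];\mathbf R^3)$.

Banerjee, Sakhanenko and Zhu [2] obtained the minimax rate $n^{-2/(d+3)}$ in dimension $d$, that is, $n^{-1/3}$ in space. They measure second derivatives in the supremum norm. We ask how much of this result remains under the weaker bound $\|\nabla^2D\|_q\le L$.

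We assume that $V$ is nondegenerate and has a positive first coordinate, so that fibers may bend but do not turn back. Section 2 gives the exact conditions. The minimax risks then have the following orders, for every $1\le p\le\infty$.

| | one seed | average over seeds | average over seeds, fibers conserved |
|---|---|---|---|
| $2<q\le\infty$ | $n^{-(q-1)/(3q-2)}$ | $n^{-1/3}$ | $n^{-1/3}$ |
| $q=2$ | $n^{-1/4}e^{\Theta(\sqrt{\ln n})}$ | $n^{-1/3}$ | $n^{-1/3}$ |
| $1\le q<2$ | $1$ | $1$ | $(\ln n)^{-2q/(2-q)}$ |

Conservation means that the pseudo-eigenvalue times the pseudo-eigenvector is divergence free. The result of [2] corresponds to the first entry with $q=\infty$. On average over seeds, it can be improved all the way to the Hilbert–Sobolev ball $q=2$. Immediately below that exponent every polynomial rate is lost, although the tensor field itself can still be estimated in $\mathcal L_1$ at the usual rate $n^{-2/7}$.

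**1.2. Neuroimaging motivation.** A uniform bound on second derivatives is dictated by the sharpest bend in the whole image. An integral bound tolerates small regions where fibers fan out or twist. Such bounds underlie common smoothing methods: $q=2$ corresponds to thin plate splines, and $q=1$ is close to the total generalized variation penalty used for diffusion tensors in [23].

The statistical theory of integral curves began with Koltchinskii, Sakhanenko and Cai [14]. Sakhanenko [19] found the global minimax rate for a noisy vector field, and Carmichael and Sakhanenko [6] constructed estimators for the model (1). Recent work treats manifolds and active sampling [7], and joint inference for several curves [17]. These papers all work with fields having at least two bounded derivatives. We know of no minimax rate for integral curves over a class that is not uniformly Lipschitz.

In analysis, flows of Sobolev fields are the subject of the DiPerna–Lions theory [11]. Crippa and De Lellis [9] proved logarithmic stability by integrating a maximal function along trajectories. Our upper bounds use this idea, with a one-sided difference quotient as in Caravenna and Crippa [5] and a density estimate of the type introduced by Cruzeiro [10]. Bruè and Nguyen [4] proved that the regularity estimate of [9] is sharp for fields with one Sobolev derivative, using the self-similar mixers of [1]. We need two derivatives, and use instead a smooth chaotic map of Katok [13]. The case $q=2$ draws on the logarithmic inequality of Brezis and Gallouet [3] and on Moser's extremal functions [16]; see [8] for flows at critical regularity.

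Section 2 describes the model and the estimator. Section 3 states the theorems and the constructions behind them. The proofs are in section 4, and section 5 contains remarks.

## 2. Model

**2.1. Pseudo-eigen structure and assumptions.** We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_q$ for Lebesgue norms, and $|\nabla^2D|^2=\sum_{i,j}|\partial_i\partial_jD|^2$. Points are $x=(s,z)\in\mathbf R\times\mathbf R^2$, and $A=\{|y|<\rho\}$.

As in [2], [6], the first pseudo-eigenpair of a tensor $D$ minimizes $|D-\mu v^{\otimes M}|$ over real $\mu$ and unit $v$. Each later pair is obtained in the same way from the residual. Fix

$$D_*=\sum_{r=1}^R\lambda_re_r^{\otimes M},\qquad 1\le R\le3,$$

with distinct positive weights in any order, and put $\lambda=\lambda_1$. We trace the pseudo-eigenpair $(\Lambda(D),V(D))$ that equals $(\lambda,e_1)$ at $D_*$.

**(B1)** The set $G$ is bounded, open and convex, has volume 1, and contains $[0,T]\times\overline A$. The $X_i$ are independent and uniform on $G$.

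**(B2)** The matrix $B$ has full column rank. The function $\Sigma$ is fixed, with eigenvalues bounded away from $0$ and $\infty$. The $\xi_i$ are i.i.d., independent of the locations, and centered with identity covariance. The Kullback–Leibler divergence between the laws of $\xi_1$ and $\xi_1+u$ is $O(|u|^2)$ as $u\to0$.

**(B3)** The tensors belong to a compact set $\mathcal S$ that contains all tensors of rank $R$ near $D_*$. On a neighborhood of $\mathcal S$ the pair $(\Lambda,V)$ is smooth, $\Lambda>0$, and $V_1>0$.

Gaussian noise satisfies (B2). By the proof of Lemma 1, a small closed ball around $D_*$ satisfies (B3). One may add to it all rotations of $D_*$ that tilt $e_1$ by at most a fixed acute angle.

For $L>0$ and $1\le q\le\infty$, define

$$\mathcal D_q=\{D\in C^2(\mathbf R^3;\mathcal S)\colon\ D=D_*\text{ outside }G,\ \|\nabla^2D\|_q\le L\},$$

$$\mathcal D_q^0=\{D\in\mathcal D_q\colon\ \operatorname{div}\big(\Lambda(D)V(D)\big)=0\}.$$

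Every field is $C^2$, so (2) always has a unique solution. For $q<2$ we put $q^*=2q/(2-q)\ge2$.

Positive constants $c,C$ may depend on all the fixed objects above and on $p,q$, but not on $n$, $D$ or $y$. All bounds are for sufficiently large $n$.

**2.2. An iterated Carmichael–Sakhanenko estimator.** On $\mathcal S$ put

$$F=(V_2/V_1,\ V_3/V_1,\ 1/V_1).$$

Extend $F_1,F_2$ to all supersymmetric tensors as smooth bounded functions with bounded derivatives, and keep $F_3=(1+F_1^2+F_2^2)^{1/2}$. Let $L_F$ be the Lipschitz constant of $F$.

The fiber from $(0,y)$ is a graph $s\mapsto(s,z(s,y))$. If $\tau(s)$ is its arc length, then $W=(z,\tau)$ satisfies

$$W(s)=(y,0)+\int_0^sF\big(D(u,z(u,y))\big)\,du,\qquad 0\le s\le T. \tag{3}$$

Let $\widetilde D_i$ be the tensor with distinct entries $(B^\top B)^{-1}B^\top Y_i$. Let $K$ be a smooth radial probability density supported in the unit ball, and $K_h=h^{-3}K(\cdot/h)$. Put $J=\lceil\ln n\rceil$. For $0\le j<J$, take disjoint subsamples $S_j$ of sizes $n_j=\lfloor n/(2(j+1)^2)\rfloor$, and set

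$$\widehat D_j(x)=D_*+\frac1{n_j}\sum_{i\in S_j}K_h(x-X_i)(\widetilde D_i-D_*).$$

Then $\mathbf E\widehat D_j=D_h:=K_h*D$. Start from $\widehat W_J\equiv(y,0)$, and for $j=J-1,\dots,0$ define $\widehat W_j=(\widehat z_j,\widehat\tau_j)$ by

$$\widehat W_j(s)=(y,0)+\int_0^sF\big(\widehat D_j(u,\widehat z_{j+1}(u))\big)\,du. \tag{4}$$

The estimator is $\widehat x(t,y)=(\widehat s,\widehat z_0(\widehat s))$, where $\widehat\tau_0(\widehat s)=t$. It is well defined for $t\le T$ because $F_3\ge1$. This is the kernel method of [6], with the equation solved by Picard iteration and fresh data at each step.

## 3. Main results

**3.1. Theorems.** For an arbitrary estimator write $\operatorname{err}(y)=\|\widehat x(\cdot,y)-x(\cdot,y)\|_{p,T}$. Consider

$$\mathcal R_n(\mathcal D)=\inf_{\widehat x}\sup_{D\in\mathcal D}\mathbf E\operatorname{err}(0),\qquad
\overline{\mathcal R}_n(\mathcal D)=\inf_{\widehat x}\sup_{D\in\mathcal D}\int_A\mathbf E\operatorname{err}(y)\,dy,$$

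and the minimax expected area of badly traced seeds,

$$\mathcal A_n(\mathcal D,\varepsilon)=\inf_{\widehat x}\sup_{D\in\mathcal D}\int_A\mathbf P\big(\operatorname{err}(y)\ge\varepsilon\big)\,dy .$$

**Theorem 1.** *Assume* (B1)–(B3), *and let $1\le p\le\infty$.*

1. *If $2\le q\le\infty$, then $\overline{\mathcal R}_n(\mathcal D_q)\asymp\overline{\mathcal R}_n(\mathcal D_q^0)\asymp n^{-1/3}$.*
2. *If $1\le q<2$, then $\overline{\mathcal R}_n(\mathcal D_q)\asymp1$ and $\overline{\mathcal R}_n(\mathcal D_q^0)\asymp(\ln n)^{-q^*}$.*
3. *If $1\le q<2$, there are $Q_0,c_0>0$ such that, uniformly in $Q_0\le Q\le c_0n^{1/3}$,*

$$\mathcal A_n(\mathcal D_q^0,Qn^{-1/3})\asymp(\ln Q)^{-q^*}.$$

Part 3 explains the collapse. Under conservation, most fibers can still be traced at the rate of [2]. In the worst case, however, a fraction of order $(\ln n)^{-q^*}$ is missed by a fixed distance, whatever the estimator.

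**Theorem 2.** *Assume* (B1)–(B3), *let $1\le p\le\infty$, and let $\mathcal D$ be $\mathcal D_q$ or $\mathcal D_q^0$.*

1. *If $2<q\le\infty$, then $\mathcal R_n(\mathcal D)\asymp n^{-(q-1)/(3q-2)}$, read as $n^{-1/3}$ for $q=\infty$.*
2. *If $q=2$, then $n^{-1/4}e^{c\sqrt{\ln n}}\le\mathcal R_n(\mathcal D)\le n^{-1/4}e^{C\sqrt{\ln n}}$.*
3. *If $1\le q<2$, then $\mathcal R_n(\mathcal D)\asymp1$.*

**Theorem 3.** *Assume* (B1)–(B3), *let $1\le p\le\infty$, and put*

$$c_*=\frac{L}{4\lambda}\sqrt{\frac{T}{\pi M}} .$$

*Then*

$$\liminf_{n\to\infty}\frac{\ln\big(n^{1/4}\mathcal R_n(\mathcal D_2)\big)}{\sqrt{\ln n}}\ge c_* .$$

*For every $\varepsilon>0$, the upper limit is at most $(1+\varepsilon)c_*$ if $\mathcal S$ lies in a sufficiently small ball around $D_*$.*

**3.2. Parametric subclass of tensors.** We first realize any small slope by a tensor of rank $R$.

**Lemma 1.** *There are $b_0\in(0,1]$ and a smooth map $\mathcal T$ from $\{b\in\mathbf R^2\colon|b|\le b_0\}$ to the rank $R$ tensors in $\mathcal S$ such that*

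$$\mathcal T(0)=D_*,\qquad(\Lambda V)(\mathcal T(b))=\lambda\,(1,b),\qquad|\mathcal T'(0)b|=\lambda\sqrt M\,|b|.$$

*Moreover, $F'(D_*)$ has operator norm $1/(\lambda\sqrt M)$.*

For $b\in C_c^\infty((0,T)\times A;\mathbf R^2)$ with $\|b\|_\infty\le b_0$, put $D_b=\mathcal T\circ b$. Its fibers $x_b$ are the graphs of the solutions of $z'=b(s,z)$. They are conserved if $\operatorname{div}_zb=0$. The chain rule and the Gagliardo–Nirenberg inequality $\|\nabla b\|_{2q}^2\le C\|b\|_\infty\|\nabla^2b\|_q$ give

$$\|\nabla^2D_b\|_q\le\big(\lambda\sqrt M+C\|b\|_\infty\big)\|\nabla^2b\|_q. \tag{5}$$

Divide $(0,T/2)$ into three consecutive equal intervals $I_1,I_2,I_3$. A *stage* is a field $b_i\in C_c^\infty(I_i\times A;\mathbf R^2)$ with $\|b_i\|_\infty+\|\nabla^2b_i\|_q\le\eta_0$. By (5), we can fix $\eta_0\le b_0$ so that $D_b\in\mathcal D_q$ whenever $b=b_1+b_2+b_3$. The *passage map* of a stage sends the entry point of a solution to its exit point.

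Let $\Psi_b$ be the composition of the three passage maps. Since $|b|\le1$, each fiber reaches $s=T/2$ before time $3T/4$, and its $z$-coordinate is constant afterwards. Hence

$$\|x_b(\cdot,y)-x_{b'}(\cdot,y)\|_{1,T}\ge\frac T4|\Psi_b(y)-\Psi_{b'}(y)|. \tag{6}$$

Fix probability densities $\chi_i\in C_c^\infty(I_i)$. Every $u\in C_c^\infty(A;\mathbf R^2)$ satisfies $\|u\|_\infty+\|\nabla u\|_q\le C\|\nabla^2u\|_q$. So $\chi_i(s)u(z)$ is a stage when $\|\nabla^2u\|_q$ is small, and its passage map is the time-one map of $u$.

Write $\nabla^\perp=(\partial_{z_2},-\partial_{z_1})$. Fix a smooth cutoff $0\le\zeta\le1$, compactly supported in the open unit disc $U$, with $\zeta=1$ for $|z|\le1/2$. For $w\in\mathbf R^2$ define the *kick*

$$\kappa_{h,w}(z)=\nabla^\perp\big[(w_1z_2-w_2z_1)\zeta(z/h)\big].$$

It is divergence free, is supported in $hU$, and satisfies

$$|\kappa_{h,w}|\le C|w|,\qquad|\nabla^2\kappa_{h,w}|\le C|w|h^{-2}. \tag{7}$$

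It equals $w$ for $|z|\le h/2$. Thus, if $|w|\le h/4$, its time-one map translates the disc $\{|z|\le h/4\}$ by $w$.

**3.3. Two special lemmas and ideas of the proofs.** Our alternatives differ by a kick that the data cannot reliably detect. They share an amplifier that enlarges its effect.

**Lemma 2.** *Let $1\le q<2$ and $0<c_1<1$. There is $c>0$ such that, for all small $r$, the following stages exist over each $I_i$.*

(a) *A divergence free saddle. It sends every $z$ with $|z|\le r$ and $|z_1|\ge c_1r$ to a point whose first coordinate has the sign of $z_1$ and modulus at least $c$.*

(b) *A funnel. It sends $\{|z|\le c\}$ into $\{|z|\le r\}$.*

A saddle separates only those pairs of fibers that straddle its axis. Under conservation the funnel is unavailable, and such pairs must be produced by mixing. We use two classical facts.

First, by Katok [13], there is an area preserving $C^\infty$ diffeomorphism $f$ of $\overline U$ that agrees with the identity to infinite order on the boundary and is Bernoulli. In particular, it is ergodic and has positive entropy. We extend it by the identity to $\mathbf R^2$.

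Second, by the theorems of Smale [20] and Moser [15], every compactly supported area preserving $C^\infty$ diffeomorphism of the plane is the time-one map of a smooth, compactly supported, time dependent, divergence free field. Let $v_f(\tau,z)$ be such a field for $f$. After a change of time, we may take it smooth and 1-periodic in $\tau$.

**Lemma 3.** *There are $c_2\in(0,1)$ and $C_2>0$ with the following properties.*

(a) *For every large $k$ there are a unit vector $e$ and a set $E\subset U$ of area at least $c_2$ such that*

$$|f^k(y+\varepsilon e)-f^k(y)|\ge\varepsilon \exp(c_2k)\qquad\text{for } y\in E,\ \ 0<\varepsilon\le \exp(-C_2k).$$

(b) *For every small $\varepsilon$ there are $1\le k\le C_2\ln(1/\varepsilon)$, a vector $w$ with $|w|\le\varepsilon$, a line, and a set $E\subset U$ of area at least $c_2$ such that, for $y\in E$, the points $f^k(y)$ and $f^k(y+w)$ lie in $U$, on opposite sides of the line, and at distance at least $c_2$ from it.*

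The Sobolev bound allows $k$ iterations of $f$ inside a tube of cross-sectional area of order $k^{-q^*}$. About $\ln n$ iterations enlarge a kick to the width of the tube, and a saddle then enlarges it to order one. At $q=2$ the saddle of Lemma 2 is too costly, but a logarithmic cutoff still allows stretching by $\exp(c\sqrt{\ln n})$. The upper bounds show that these amplifiers are essentially the strongest possible.

## 4. Proofs

Since $c\|\cdot\|_{1,T}\le\|\cdot\|_{p,T}\le C\|\cdot\|_{\infty,T}$, it suffices to prove lower bounds for $p=1$ and upper bounds for $p=\infty$. The letter $\eta$ denotes a sufficiently small fixed constant.

### 4.1. Proofs of Lemmas 1–3

*Proof of Lemma 1.* Minimizing $|D-\mu v^{\otimes M}|$ amounts to maximizing $|\langle D,v^{\otimes M}\rangle|$ on the sphere. For a subsum of $D_*$, this function is $\sum\lambda_rv_r^M$. Its maximum is nondegenerate and is attained only on the axis of largest weight. By the implicit function theorem and induction on the residuals, all $R$ pairs are smooth near $D_*$.

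The Lagrange condition for our pair is

$$\Lambda V=D(V,\dots,V,\cdot)-\sum\mu\langle v,V\rangle^{M-1}v,$$

where the sum runs over the earlier pairs $(\mu,v)$. At $D=D_*+E$ the sum is $O(|E|^{M-1})$, and $D_*(V,\dots,V,\cdot)=\lambda e_1+O(|E|^2)$. Therefore

$$(\Lambda V)(D_*+E)=\lambda e_1+E(e_1,\dots,e_1,\cdot)+O(|E|^2). \tag{8}$$

It follows that $F'(D_*)E=\lambda^{-1}(E_{1\dots12},E_{1\dots13},0)$. Each of these two entries occurs $M$ times in $E$, which gives the operator norm.

For $u$ near $e_1$ let $E(u)=\lambda(|u|^{1-M}u^{\otimes M}-e_1^{\otimes M})$. The tensor $D_*+E(u)$ has rank $R$. By (8), the map $u\mapsto\lambda^{-1}(\Lambda V)(D_*+E(u))$ fixes $e_1$ and has the identity as its derivative there. Let $u(b)$ be the local preimage of $(1,b)$, and set $\mathcal T(b)=D_*+E(u(b))$. Then $\mathcal T'(0)b$ is a sum of $M$ orthogonal tensors of norm $\lambda|b|$. ∎

*Proof of Lemma 2.* Put $\gamma=1/q^*\le1/2$, so that $(1+\gamma)q<2$. Let

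$$g(z)=\eta\,(|z|^2+r^2)^{-\gamma/2}\zeta(z/\rho).$$

The second derivatives of the fields $\nabla^\perp(z_1z_2g)$ and $-zg$ are bounded by $C\eta|z|^{-1-\gamma}$, uniformly in $r$. So both fields define stages.

For $|z|\le\rho/2$, the first field is $(a_1z_1,-a_2z_2)$ with $(1-\gamma)g\le a_i\le g$. Along a trajectory starting as in (a), $|z_1|$ increases and $|z_2|$ does not. Hence $|z_1|\le(|z|^2+r^2)^{1/2}\le2|z_1|/c_1$, and

$$\frac{\gamma\eta}2\Big(\frac{c_1}2\Big)^\gamma\le\frac d{d\tau}|z_1|^\gamma\le\gamma\eta .$$

For small $\eta$ and $r$, the upper bound keeps the trajectory in $\{|z|\le\rho/2\}$ until time one. The lower bound then proves (a).

Along the second field $|z|$ does not increase, and $d|z|^\gamma/d\tau\le-\gamma\eta/2$ while $r\le|z|\le\rho/2$. This proves (b). ∎

*Proof of Lemma 3.* (a) Ruelle's inequality [18] bounds the entropy by the mean sum of the positive Lyapunov exponents. By ergodicity, $k^{-1}\ln\|\nabla f^k\|$ therefore tends almost everywhere in $U$ to a constant $\gamma_0>0$. So for large $k$, one of the two coordinate vectors $e$ satisfies $|\nabla f^k\,e|\ge \exp(\gamma_0k/2)$ on a set of area at least 1. The chain rule gives $\|\nabla^2f^k\|_\infty\le \exp(Ck)$, and Taylor's formula proves (a).

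(b) Partition $U$ by a fixed square grid, fine enough that $f$ has entropy $h_0>0$ with respect to this partition. Let $Z$ be uniform on $U$. Let $S$ be the square containing $Z$ in a second grid, of mesh $\varepsilon/2$, and let $Z'$ be a conditionally independent copy of $Z$ given $S$. Denote by $P_k$ and $P_k'$ the cells of the fixed partition containing $f^k(Z)$ and $f^k(Z')$. With $\mathbf H$ denoting Shannon entropy, for every $m$,

$$mh_0\le\mathbf H(P_1,\dots,P_m)\le\mathbf H(S)+\sum_{k=1}^m\mathbf H(P_k\mid S).$$

Since $\mathbf H(S)\le\ln(C/\varepsilon^2)$, some $k\le C\ln(1/\varepsilon)$ has $\mathbf H(P_k\mid S)\ge h_0/2$. By conditional independence,

$$\mathbf H(P_k\mid P_k')\ge\mathbf H(P_k\mid P_k',S)=\mathbf H(P_k\mid S)\ge h_0/2 .$$

Fano's inequality gives $\mathbf P(P_k\ne P_k')\ge c$, with $c$ independent of $\varepsilon$.

Both $f^k(Z)$ and $f^k(Z')$ are uniform on $U$. For small fixed $c_2$, the probability that either is within $c_2$ of a line of the fixed grid is thus at most $c/4$. The probability that $S\not\subset U$ is $O(\varepsilon)$. Only finitely many lines of the fixed grid meet $U$. Hence, for one of them, with probability at least $c'>0$ we have $S\subset U$ and the two points lie on opposite sides at distance at least $c_2$.

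Let $E_w$ be the set of $y$ satisfying the conclusion of (b) for this line, this $k$ and a given $w$. On $\{S\subset U\}$ the pair $(Z,Z')$ has density at most $4/(\pi\varepsilon^2)$, and $|Z-Z'|\le\varepsilon$. Therefore

$$c'\le\frac4{\pi\varepsilon^2}\int_{|w|\le\varepsilon}\operatorname{area}(E_w)\,dw .$$

Some $E_w$ has area at least $c'/4$. Decreasing $c_2$ completes the proof. ∎

### 4.2. Lower bounds

Suppose that $b-b'=\chi(s)\kappa_{h,w}(z-z_0)$, where $\chi$ is fixed, $|w|$ is small, and $n|w|^2h^2\le4$. The two regression functions differ by at most $C|w|$, on a set of volume at most $Ch^2$. By (B2), the Kullback–Leibler divergence between the two laws of the data is bounded.

Let $\|x_b(\cdot,y)-x_{b'}(\cdot,y)\|_{1,T}\ge2\varepsilon$. The two error probabilities of any test sum to at least $\frac12\exp(-\mathrm{KL})$ (see [22, Chapter 2]). So every estimator satisfies

$$\mathbf P_b(\operatorname{err}(y)\ge\varepsilon)+\mathbf P_{b'}(\operatorname{err}(y)\ge\varepsilon)\ge c. \tag{9}$$

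*Theorem 2, part 1.* Take $h=n^{-1/(6-4/q)}$ and compare the kicks with $w=\pm(\eta h^{2-2/q},0)$. They define stages by (7), and $n|w|^2h^2=\eta^2$. By (6) and (9), the risk is at least $ch^{2-2/q}=cn^{-(q-1)/(3q-2)}$.

*Theorem 2, part 3, and the first claim of Theorem 1, part 2.* Take $h=n^{-1/6}$ and $\delta=\eta h^2$. Follow the kicks with $w=\pm(\delta,0)$ by the saddle with $r=3\delta/2$ and $c_1=1/3$. Both fields lie in $\mathcal D_q^0$, and their exit points from $y=0$ are at least $2c$ apart.

Now put in front a funnel into the disc of radius $\delta/2$. The two fields lie in $\mathcal D_q$, and the same separation holds for all $|y|\le c$. In both cases (6) and (9) give a constant lower bound.

*Theorem 3 and Theorem 2, part 2.* Fix $0<\theta<1/8$. Choose probability densities $\chi_0\in C_c^\infty(0,\theta T)$ and $\chi\in C_c^\infty(\theta T,T-\theta T)$. Choose also a smooth $\psi$ that vanishes on $(-\infty,\theta]$ and equals 1 on $[1,\infty)$. We can arrange that

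$$\int\chi^2\le\frac1{(1-3\theta)T},\qquad\int(\psi')^2\le\frac1{1-2\theta}.$$

Put $h=n^{-1/4}$, $r=hn^\theta$, $\ell=\ln(1/r)$, $\alpha=2(1-3\theta)c_*$ and $w=(h/\ln n,0)$. Define

$$g(z)=\psi\big(\ell^{-1}\ln(1/|z|)\big),\qquad u=\alpha\sqrt\ell\,(z_1g,0),\qquad b_\pm=\pm\chi_0(s)\kappa_{h,w}(z)+\chi(s)u(z).$$

Direct differentiation gives $\Delta(z_1g)=z_1|z|^{-2}(\ell^{-2}\psi''-2\ell^{-1}\psi')$. In polar coordinates,

$$\|\nabla^2u\|_2^2=\|\Delta u\|_2^2=\pi\alpha^2\int(2\psi'-\ell^{-1}\psi'')^2\longrightarrow4\pi\alpha^2\int(\psi')^2 .$$

The field $u$ is supported in $\{|z|\le r^\theta\}$ and has $|\nabla u|\le C\sqrt\ell$. Hence $\|u\|_\infty+\|\nabla u\|_2\to0$. By (7), the contribution of the kick to (5) also tends to zero. Consequently

$$\limsup_n\|\nabla^2D_{b_\pm}\|_2^2\le\frac{4\pi\alpha^2\lambda^2M}{(1-2\theta)(1-3\theta)T}=\frac{1-3\theta}{1-2\theta}L^2<L^2,$$

and $D_{b_\pm}\in\mathcal D_2$ for large $n$.

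For $|z|\le r$ we have $u=\alpha\sqrt\ell\,(z_1,0)$, and $|w|e^{\alpha\sqrt\ell}\le r$ for large $n$. The two fibers from $y=0$ therefore exit at $\pm e^{\alpha\sqrt\ell}w$. Since $\|b_\pm\|_\infty\to0$, they do so before time $T-\theta T/2$. By (9),

$$\mathcal R_n(\mathcal D_2)\ge\frac{c(\theta)}{n^{1/4}\ln n}\exp\Big((1-3\theta)\sqrt{1-4\theta}\;c_*\sqrt{\ln n}\Big).$$

Letting $\theta\to0$ proves the lower bound in Theorem 3.

For $\mathcal D_2^0$, use $u=\alpha\sqrt\ell\,\nabla^\perp(z_1z_2g)$ with a small fixed $\alpha$. It equals $\alpha\sqrt\ell\,(z_1,-z_2)$ for $|z|\le r$, and elsewhere $|\nabla^2u|\le C\alpha/(\sqrt\ell\,|z|)$. Thus $\|\nabla^2u\|_2\le C\alpha$, and the same argument applies.

The remaining bounds use a version of Assouad's argument. From here to the end of this subsection, $h=n^{-1/6}$ and $\delta=\eta h^2$.

**Lemma 4.** *Let $|w|\le\delta$, and let $\Psi$ be the passage map through two divergence free stages over $I_2$ and $I_3$. Suppose that $|\Psi(y+w)-\Psi(y)|\ge\sigma$ on a set $E\subset\{|y|\le\rho/2\}$. Then, for $p=1$,*

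$$\mathcal A_n(\mathcal D_q^0,T\sigma/8)\ge c\operatorname{area}(E).$$

*Proof.* By averaging over translations, there is a translate $\{y_j\}$ of $2h\mathbf Z^2$ such that the discs $\{|y-y_j|\le h/4\}$ cover at least a fraction $\pi/64$ of $E$. Keep the indices whose discs meet $E$. For $\omega_j\in\{0,1\}$, use the first stage

$$\chi_1(s)\sum_j\omega_j\kappa_{h,w}(z-y_j).$$

The supports are disjoint, so (7) shows that this is a stage for every $q$. A seed $y$ in the $j$-th disc exits at $\Psi(y+\omega_jw)$. Pair each $\omega$ with the sequence differing from it only at $j$. By (6) and (9), the average over $\omega$ of $\mathbf P_\omega(\operatorname{err}(y)\ge T\sigma/8)$ is at least $c$. Integration over $y$ finishes the proof. ∎

*The remaining lower bounds in Theorem 1.* Note that $\overline{\mathcal R}_n(\mathcal D)\ge\varepsilon\mathcal A_n(\mathcal D,\varepsilon)$. Part 1 follows from Lemma 4 with $\Psi$ the identity and $|w|=\delta$.

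Let $q<2$. For integers $1\le k\le m$, put $r=(\eta/m)^{q^*/2}$ and

$$b_2(s,z)=kr\,\chi_2(s)\,v_f\Big(k\int_0^s\chi_2,\ \frac zr\Big). \tag{10}$$

Since $q^*\ge2$, we have $kr\le\eta$. Thus $|b_2|\le C\eta$ and $|\nabla^2b_2|\le Ckr(k+1/r)^2\le Ck/r$. The support has volume at most $Cr^2$, so

$$\|\nabla^2b_2\|_q\le Ckr^{2/q-1}=Ckr^{2/q^*}\le C\eta .$$

Hence (10) is a divergence free stage. Its passage map is $y\mapsto rf^k(y/r)$.

Take $m=\lceil C_2\ln n\rceil$ and $\varepsilon=\delta/r$. Then $\varepsilon\to0$ and $\varepsilon\ge1/n$. Lemma 3(b) supplies $k\le m$, $w$, a line and $E$. For $y\in rE$, stage (10) sends $y$ and $y+rw$ to points of $rU$ on opposite sides of the rescaled line, at distance at least $c_2r$ from it.

For the third stage take the saddle with radius $2r$ and $c_1=c_2/2$. Center it at a point of this line in $rU$, and rotate it so that the line is its $z_2$-axis. For large $n$ its support remains in $A$. The two exit points are then a fixed distance apart. Since $|rw|\le\delta$, Lemma 4 gives, for some $c_0>0$,

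$$\mathcal A_n(\mathcal D_q^0,c_0)\ge cr^2\ge c(\ln n)^{-q^*}. \tag{11}$$

This proves the lower bound in part 2. Put $a=c_2/(12C_2)$. By monotonicity in the threshold, (11) also proves the lower bound in part 3 for $n^a\le Q\le c_0n^{1/3}$.

For $Q_0\le Q\le n^a$, use (10) with $k=m=\lceil(2/c_2)\ln Q\rceil$, and no third stage. Now $\exp(C_2k)\le Cn^{1/6}$, while $\delta/r\le Cn^{-1/3}(\ln n)^{q^*/2}$. So Lemma 3(a) applies with $\varepsilon=\delta/r$. It gives separation at least $\delta Q^2$ on a set of area at least $c_2r^2\ge c(\ln Q)^{-q^*}$. For large $Q_0$ we have $T\delta Q^2/8\ge Qn^{-1/3}$, and Lemma 4 completes the proof. ∎

### 4.3. Upper bounds

For a function $u$ on the plane, let

$$u^\sharp(z)=\sup_{z'\ne z}\frac{|u(z')-u(z)|}{|z'-z|}.$$

The following two quantities are deterministic and are evaluated along the true fiber:

$$\Gamma(y)=L_F\int_0^TD_h(s,\cdot)^\sharp\big(z(s,y)\big)\,ds,\qquad\beta(y)=\int_0^T|D_h-D|\big(s,z(s,y)\big)\,ds .$$

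**Proposition 1.** *If $n^{-1/4}\le h\le1$, the estimator of section 2.2 satisfies*

$$\mathbf E\operatorname{err}(y)\le C(1+\Gamma)^2e^{\Gamma}\Big(\beta+\frac1{h\sqrt n}\Big)+\frac{Ce^{3\Gamma}}n. \tag{12}$$

*Proof.* Put $\pi_j(u)=(u,\widehat z_{j+1}(u))$ and

$$N_j=\sup_{s\le T}\Big|\int_0^s\big[F(\widehat D_j)-F(D_h)\big](\pi_j(u))\,du\Big| .$$

Condition on $\pi_j$, which is independent of the subsample $S_j$, and expand $F$ at $D_h$. The quadratic remainder has expectation at most $C/(n_jh^3)$. The linear term is the centered average over $i\in S_j$ of

$$\int_0^sK_h(\pi_j(u)-X_i)\,F'\big(D_h(\pi_j(u))\big)(\widetilde D_i-D_*)\,du .$$

Split each coordinate of the integrand into its positive and negative parts. Each part gives a family of functions that is nondecreasing in $s$, with envelope

$$C|\widetilde D_i-D_*|\int_0^TK_h(\pi_j(u)-X_i)\,du .$$

The last integral has mean at most $T$. It is bounded by $Ch^{-2}$, because the first coordinate of $\pi_j(u)$ is $u$. So the envelope has second moment at most $Ch^{-2}$.

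A monotone family has nested subgraphs, hence VC index at most 2. For such a class, the expected supremum of the centered average is at most $Cn_j^{-1/2}$ times the $\mathcal L_2$-norm of the envelope [24, Theorems 2.6.7 and 2.14.1]. As $h\ge n^{-1/4}$, we obtain

$$\mathbf EN_j\le\frac C{h\sqrt{n_j}}+\frac C{n_jh^3}\le\frac{C(j+1)^2}{h\sqrt n}.$$

Let $d_j=|\widehat W_j-W|$. By (3) and (4),

$$d_j(s)\le N_j+L_F\beta+L_F\int_0^sD_h(u,\cdot)^\sharp\big(z(u,y)\big)\,d_{j+1}(u)\,du .$$

Iterating and using $d_J\le C$, we get

$$\sup_s d_0(s)\le\sum_{j<J}\frac{\Gamma^j}{j!}(N_j+L_F\beta)+C\frac{\Gamma^J}{J!}.$$

Here $\sum_j(j+1)^2\Gamma^j/j!=(1+3\Gamma+\Gamma^2)e^\Gamma$, and $\Gamma^J/J!\le3^{-J}e^{3\Gamma}\le e^{3\Gamma}/n$.

Finally, if $\tau(s)=t=\widehat\tau_0(\widehat s)$, then $\tau'\ge1$ gives $|\widehat s-s|\le|\tau(\widehat s)-\widehat\tau_0(\widehat s)|$. Slopes are bounded, so $\operatorname{err}(y)\le C\sup d_0$. ∎

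**The bias.** Let $\Phi_h=\mathcal N-K_h*\mathcal N$, where $\mathcal N(x)=1/(4\pi|x|)$. By Newton's theorem, $0\le\Phi_h\le\mathcal N\mathbf 1_{\{|x|\le h\}}$. Also $D_h-D=\Phi_h*\Delta D$. Young's inequality gives

$$\|D_h-D\|_q\le Ch^2. \tag{13}$$

For $q\ge2$, Hölder's inequality on each plane, with conjugate exponent $q'\le2$, gives

$$\beta(y)\le\int_{-h}^h\|\Phi_h(u,\cdot)\|_{q'}\int_0^T\|\Delta D(s-u,\cdot)\|_q\,ds\,du\le Ch^{2-2/q}. \tag{14}$$

The last step uses the scaling $\Phi_h=h^{-1}\Phi_1(\cdot/h)$ and the bound $\|\Phi_1(u,\cdot)\|_2^2\le C\ln(2/|u|)$.

**The stretching.** On the plane, write $\mathcal I\phi(z)=\int\phi(v)|z-v|^{-1}dv$.

**Lemma 5.** *A compactly supported $C^2$ function $u$ on $\mathbf R^2$, with values in a Euclidean space, satisfies $u^\sharp\le\mathcal I|\nabla^2u|$.*

*Proof.* For every unit $\theta$ we have $u(z)=\int_0^\infty t\,\nabla^2u(z+t\theta)[\theta,\theta]\,dt$. Averaging over $\theta$ gives

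$$u(z)=\frac1{2\pi}\int\nabla^2u(v)[\theta_z,\theta_z]\,dv,\qquad\theta_z=\frac{v-z}{|v-z|}.$$

Subtract the same formula at $z'$, and use $|\theta_z-\theta_{z'}|\le2|z-z'|/|v-z|$. ∎

Put $\phi_s=|\nabla^2D(s,\cdot)|+|\nabla^2D_h(s,\cdot)|$. Then $\int_0^T\|\phi_s\|_q\,ds\le C$. Lemma 5, applied to $D_h(s,\cdot)-D_*$, yields

$$\Gamma(y)\le L_FH(y),\qquad H(y):=\int_0^T\mathcal I\phi_s\big(z(s,y)\big)\,ds. \tag{15}$$

Fix a disc $\Omega$, independent of $D$, that contains the supports of all $\phi_s$ and all points $z(s,y)$. For $\phi\ge0$ supported in $\Omega$ with $\|\phi\|_q\le1$, we have

$$\begin{aligned}
&\|\mathcal I\phi\|_\infty\le C &&(q>2),\\
&\textstyle\int_\Omega \exp(a\,\mathcal I\phi)\le C_a\ \text{ for every }a>0 &&(q=2),\\
&\|\mathcal I\phi\|_{q^*,\infty}\le C &&(1\le q<2).
\end{aligned} \tag{16}$$

These are, respectively, Hölder's inequality, Trudinger's inequality [12, Lemma 7.13], and the weak type Hardy–Littlewood–Sobolev inequality [21, Chapter V, Theorem 1].

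*Theorem 2, parts 1 and 3.* For $q>2$, (15) and (16) give $\Gamma\le C$. Apply (12) and (14) with $h=n^{-1/(6-4/q)}$. The upper bound in part 3 holds because all fibers have length $T$.

*Theorem 2, part 2, and Theorem 3.* Take $h=n^{-1/4}$. Put $m(s)=\|\nabla_z^2D(s,\cdot)\|_2$ and $k_h(u)=\int K_h(u,z)\,dz$. Let $\mathcal F$ be the planar Fourier transform, and let $v=D(s-u,\cdot)-D_*$. For a unit vector $e$,

$$\big|\partial_e\big(K_h(u,\cdot)*v\big)\big|\le\frac1{4\pi^2}\int|\nu\cdot e|\,|\mathcal FK_h(u,\nu)|\,|\mathcal Fv(\nu)|\,d\nu. \tag{17}$$

We have $\big\||\nu|^2\mathcal Fv\big\|_2=2\pi m(s-u)$ and $|\mathcal Fv|\le Cm(s-u)$. Moreover, $|\mathcal FK_h(u,\nu)|$ is at most $k_h(u)\le C/h$, and also at most $C/(h^2|\nu|)$.

Split the integral at $|\nu|=1$ and $|\nu|=1/h$. The inner part is at most $Cm(s-u)/h$. By the Cauchy–Schwarz inequality, so is the outer part. On the middle part use the same inequality with

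$$\int_{1\le|\nu|\le1/h}\frac{(\nu\cdot e)^2}{|\nu|^4}\,d\nu=\pi\ln\frac1h .$$

Thus (17) is bounded by

$$\Big(k_h(u)\sqrt{\frac{\ln(1/h)}{4\pi}}+\frac Ch\Big)m(s-u).$$

Integration over $|u|\le h$ bounds the Lipschitz constant of $D_h(s,\cdot)$. Since $\int_0^Tm(s-u)\,ds\le L\sqrt T$, we conclude that

$$\Gamma\le L_FL\sqrt{\frac{T\ln n}{16\pi}}+C=\big(L_F\lambda\sqrt M\big)\,c_*\sqrt{\ln n}+C .$$

Together with (12) and (14), this proves the upper bound in Theorem 2, part 2.

Now suppose that $\mathcal S$ lies in a small ball around $D_*$. Extend $F$ by composing it with a smooth radial 1-Lipschitz map that fixes this ball and takes values in the ball of twice the radius. By Lemma 1, $L_F\lambda\sqrt M\le1+\varepsilon$ when the radius is small enough. Theorem 3 follows. ∎

*Theorem 1.* Take $h=n^{-1/6}$. Then (12) implies

$$\mathbf E\operatorname{err}(y)\le Ce^{3\Gamma(y)}\big(\beta(y)+n^{-1/3}\big). \tag{18}$$

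Let $\mu_s$ be the density of the image of Lebesgue measure on $A$ under $y\mapsto z(s,y)$. With $b=(F_1,F_2)\circ D$, Liouville's formula and Lemma 5 give

$$\mu_s\big(z(s,y)\big)=\exp\Big(-\int_0^s\operatorname{div}_zb\big(u,z(u,y)\big)\,du\Big)\le e^{CH(y)}. \tag{19}$$

*The case $q\ge2$.* Since $\mathcal D_q\subset\mathcal D_2$, we may take $q=2$. Let $P=\sup_{s\le T}\|\mu_s\|_3$, which is finite for each $D$.

Apply Jensen's inequality in $s$, with weight proportional to $1+\|\phi_s\|_2$. The total mass of this weight is bounded. Then apply Hölder's inequality in $z$ and (16). For every $a>0$,

$$\int_Ae^{aH}\,dy\le\sup_s\int_\Omega\exp\Big(\frac{Ca\,\mathcal I\phi_s}{1+\|\phi_s\|_2}\Big)\mu_s\,dz\le C_aP .$$

By (19), $\|\mu_s\|_3^3=\int_A\mu_s(z(s,y))^2dy\le CP$. Hence $P^3\le CP$, and so $P\le C$. It follows that $\|e^{3\Gamma}\|_{\mathcal L_4(A)}\le C$. Also, by (13),

$$\|\beta\|_{\mathcal L_{4/3}(A)}\le\int_0^T\|(D_h-D)(s,\cdot)\|_2\,\|\mu_s\|_3^{3/4}\,ds\le Cn^{-1/3}.$$

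Integrating (18) with Hölder's inequality proves part 1.

*The case $q<2$.* For $D\in\mathcal D_q^0$, the function $\varrho=\Lambda(D)V_1(D)$ is bounded away from $0$ and $\infty$, and $\partial_s\varrho+\operatorname{div}_z(\varrho b)=0$. So the exponential in (19) equals $\varrho(s,z(s,y))/\varrho(0,y)$, and $\mu_s\le C$.

By (13), $\int_A\beta\le Cn^{-1/3}$. Weak $\mathcal L_{q^*}$ has an equivalent norm because $q^*>1$. Thus Minkowski's inequality, (15) and (16) give $\|\Gamma\|_{q^*,\infty}\le C$.

Apply Markov's inequality and (18) on the set where $\Gamma\le\frac16\ln Q$. For $Q\ge2$,

$$\int_A\mathbf P\big(\operatorname{err}(y)\ge Qn^{-1/3}\big)\,dy\le\operatorname{area}\big\{\Gamma>\tfrac16\ln Q\big\}+CQ^{-1/2}\le C(\ln Q)^{-q^*}.$$

This is the upper bound in part 3. The error is always bounded by a constant, which settles $\mathcal D_q$ in part 2. With this bound, the choice $Q=n^{1/6}$ settles $\mathcal D_q^0$. ∎

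## 5. Remarks and conclusion

A bound on $\|\nabla^2D\|_q$ in three dimensions controls the Lipschitz constant only when $q>3$. The statistical threshold is nevertheless $q=2$. The reason is that a fiber advancing at unit speed cannot linger near a bad point, so only the two transversal variables matter. This places the Hilbert–Sobolev version of the class in [2] exactly at the critical exponent.

The loss below the threshold is caused by the flow. By (13), the kernel estimator with $h=n^{-1/7}$ recovers $D$ in $\mathcal L_1$ at the rate $n^{-2/7}$ on every $\mathcal D_q$. The lower bounds hold even if the amplifiers are revealed to the statistician. They also hold for every imaging protocol satisfying (B2), and $c_*$ involves neither $B$ nor $\Sigma$.

All upper bounds in Theorem 1 are attained by one estimator, which does not depend on $q$ or $L$ and needs only two moments of the noise. Our upper bounds do use the condition $V_1>0$, and we have not proved them for fibers that turn back. The lower bounds apply to every larger class.

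## REFERENCES

1. G. Alberti, G. Crippa, A. L. Mazzucato, "Exponential self-similar mixing by incompressible flows", *J. Amer. Math. Soc.*, **32** (2019), 445–490.
2. C. Banerjee, L. A. Sakhanenko, D. C. Zhu, "Global rate optimality of integral curve estimators in high order tensor models", *Teor. Veroyatn. Primen.*, **68**:2 (2023), doi:10.4213/tvp5534.
3. H. Brezis, T. Gallouet, "Nonlinear Schrödinger evolution equations", *Nonlinear Anal.*, **4** (1980), 677–681.
4. E. Bruè, Q.-H. Nguyen, "Sharp regularity estimates for solutions of the continuity equation drifted by Sobolev vector fields", arXiv:1806.03466.
5. L. Caravenna, G. Crippa, "A directional Lipschitz extension lemma, with applications to uniqueness and Lagrangianity for the continuity equation", *Comm. Partial Differential Equations*, **46** (2021), 1488–1520.
6. O. Carmichael, L. Sakhanenko, "Estimation of integral curves from high angular resolution diffusion imaging (HARDI) data", *Linear Algebra Appl.*, **473** (2015), 377–403.
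7. X. Chang, Q. Hu, C. Mostajeran, "Sampling design and confidence tubes for integral curves on Riemannian manifolds", arXiv:2611.00771.
8. J.-Y. Chemin, N. Lerner, "Flot de champs de vecteurs non lipschitziens et équations de Navier–Stokes", *J. Differential Equations*, **121** (1995), 314–328.
9. G. Crippa, C. De Lellis, "Estimates and regularity results for the DiPerna–Lions flow", *J. Reine Angew. Math.*, **616** (2008), 15–46.
10. A. B. Cruzeiro, "Équations différentielles ordinaires: non explosion et mesures quasi-invariantes", *J. Funct. Anal.*, **54** (1983), 193–205.
11. R. J. DiPerna, P.-L. Lions, "Ordinary differential equations, transport theory and Sobolev spaces", *Invent. Math.*, **98** (1989), 511–547.
12. D. Gilbarg, N. S. Trudinger, *Elliptic partial differential equations of second order*, 2nd ed., Springer, Berlin, 1983.
13. A. Katok, "Bernoulli diffeomorphisms on surfaces", *Ann. of Math.* (2), **110** (1979), 529–547.
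14. V. Koltchinskii, L. Sakhanenko, S. Cai, "Integral curves of noisy vector fields and statistical problems in diffusion tensor imaging: nonparametric kernel estimation and hypotheses testing", *Ann. Statist.*, **35** (2007), 1576–1607.
15. J. Moser, "On the volume elements on a manifold", *Trans. Amer. Math. Soc.*, **120** (1965), 286–294.
16. J. Moser, "A sharp form of an inequality by N. Trudinger", *Indiana Univ. Math. J.*, **20** (1971), 1077–1092.
17. S. Oh, L. Sakhanenko, "Simultaneous inference for integral curves of noisy vector fields under geometric dependence", arXiv:2612.15854.
18. D. Ruelle, "An inequality for the entropy of differentiable maps", *Bol. Soc. Brasil. Mat.*, **9** (1978), 83–87.
19. L. Sakhanenko, "A global optimal convergence rate in a model for the diffusion tensor imaging", *Theory Probab. Appl.*, **55** (2011), 77–90.
20. S. Smale, "Diffeomorphisms of the 2-sphere", *Proc. Amer. Math. Soc.*, **10** (1959), 621–626.
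21. E. M. Stein, *Singular integrals and differentiability properties of functions*, Princeton Univ. Press, Princeton, 1970.
22. A. B. Tsybakov, *Introduction to nonparametric estimation*, Springer, New York, 2009.
23. T. Valkonen, K. Bredies, F. Knoll, "Total generalized variation in diffusion tensor imaging", *SIAM J. Imaging Sci.*, **6** (2013), 487–525.
24. A. W. van der Vaart, J. A. Wellner, *Weak convergence and empirical processes*, Springer, New York, 1996.
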